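# The Glass of Mixture States in a Mismatched Inference Problem of Growing Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Sherrington–Kirkpatrick model with a Hopfield interaction of rank $M$, where $(\log N)^3\ll M\ll N$. We prove that its mixture states form a mixed $p$-spin glass in dimension $M$, whose ground state gives the exact term of order $\sqrt{NM}$ in the log-partition function. For Gaussian patterns, the associated mismatched posterior is replica symmetric at every finite rank. We show that at growing rank its overlap distribution acquires a continuous part of mass of order $\sqrt{M/N}$, which we compute.

**Keywords:** spin glasses; Hopfield model; mismatched inference; growing rank; replica symmetry breaking

## 1. Introduction

A statistician who uses the wrong prior loses the identities that enforce replica symmetry. Camilli, Contucci and Mingione [1] studied a basic instance, in which one binary vector is fitted to a noisy matrix of rank $M$. The posterior is a Sherrington–Kirkpatrick (SK) model with a Hopfield interaction. For fixed $M$ they expressed its pressure through the Parisi formula, and they left high rank open.

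A Parisi formula does not by itself locate the onset of glassiness. For standard Gaussian patterns, the Parisi measure of this posterior is a Dirac mass at every finite rank. In this work we show that a growing rank breaks replica symmetry through a different mechanism. The finite-rank formula has many equivalent maximizers, which are mixtures of the patterns. The disorder lifts this degeneracy, and the resulting landscape is itself a mean-field spin glass. For $(\log N)^3\ll M\ll N$ we prove the following.

- In the mixture phase, the log-partition function contains a term $\mathcal E\sqrt{NM}$, where $\mathcal E$ is the ground state energy of an explicit mixed $p$-spin model. This holds whether or not the SK part is replica symmetric. The term is absent when the patterns are binary, as the statistician assumes.
- For sparse Gaussian patterns, the new glass has Ising spins when $M\ll N^{1/3}$ and spherical spins when $M\gg N^{1/3}$. The change is visible in a single posterior sample.
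- For Gaussian patterns, two samples of the unperturbed posterior select different mixtures with probability of order $\sqrt{M/N}$. We compute the law of the angle between them. It has full support, so the symmetry breaking is continuous.

The proof has two main steps. A one-sided Lindeberg comparison reduces the landscape to $e^{O(M)}$ points, and disorder chaos shows that it is asymptotically Gaussian on those points. Neither step needs a rate of convergence in the Parisi formula. Section 2 collects the facts about the SK model, and Section 3 describes the inference problem and earlier work. Section 4 treats the pressure and Section 5 the overlap.

Throughout, $g$ is a standard Gaussian variable, $d_p$ is the $p$-Wasserstein distance, and $K$ is a positive constant independent of $N$ that may change from line to line. We use the standard Gaussian comparison, concentration and entropy inequalities without further comment [3].

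## 2. The SK Model in a Gaussian Field

Let $\mu\ge0$ and let $(z_{ij})_{i,j\le N}$ be independent standard Gaussians. For $h\in\mathbb R^N$ set
$$F(h)=\log\sum_{\sigma\in\{-1,1\}^N}e^{H(\sigma)+h\cdot\sigma},\qquad H(\sigma)=\sqrt{\frac{\mu}{2N}}\sum_{i,j}z_{ij}\sigma_i\sigma_j .$$
Write $G_h$ for the Gibbs measure, $\bar F(h)=\mathbb E_zF(h)$, and $R=\sigma\cdot\sigma'/N$. For a probability measure $\chi$ on $[0,1]$, let $\Phi_\chi$ solve
$$\partial_q\Phi_\chi=-\frac\mu2\Big(\partial_y^2\Phi_\chi+\chi([0,q])(\partial_y\Phi_\chi)^2\Big),\qquad \Phi_\chi(1,y)=\log\cosh y .$$
This function is even in $y$ with $0<\partial_y^2\Phi_\chi\le1$. Its $y$-derivatives are bounded and depend continuously on $\chi$ [4,5]. For an integrable random variable $Y$ put
$$\mathcal P(Y)=\min_\chi\Big\{\log2+\mathbb E\Phi_\chi(0,Y)-\frac\mu2\int_0^1q\,\chi([0,q])\,dq\Big\}.$$

Fix $r>0$. Let $\chi$ be the minimizer for $Y=rg$, which is unique [5], and let $q_0=\min\operatorname{supp}\chi$. If $\mu=0$, take instead $q_0=\mathbb E\tanh^2(rg)$. Define
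$$f=\Phi_\chi(0,\cdot),\qquad\Psi=\Phi_\chi(q_0,\cdot),\qquad s^2=r^2+\mu q_0,$$
so that $f(y)=\mathbb E\Psi(y+\sqrt{\mu q_0}\,g)$. For a centered Gaussian pair $(y,y')$ with variances $s^2$ and covariance $c$, set
$$\Lambda(c)=\operatorname{Cov}(\Psi(y),\Psi(y'))=\sum_{n\ge1}\big(\mathbb Ef^{(n)}(rg)\big)^2\frac{c^n}{n!}.\tag{1}$$
Then $\Lambda^{(n)}(c)=\mathbb E\Psi^{(n)}(y)\Psi^{(n)}(y')$ for $n\ge1$. We quote the following results.

**Theorem 1.**

1. *(Parisi formula [4,6,7], as stated in [1, Theorem 1].) If the $h_i$ are independent copies of $Y$, then $\mathbb EF(h)/N\to\mathcal P(Y)$.*
2. *([4, Chapter 14], [8].) One has $q_0>0$, $\Lambda'(s^2)=q_0$ and $\mu\Lambda''(s^2)\le1$.*
3. *(Disorder chaos [8].) Let $\mu>0$ and $0<t<1$. Build $G'_h$ from couplings $z'$ having correlation $t$ with $z$, and let the $h_i$ be independent copies of $rg$. If $u\in[0,q_0]$ solves $u=\Lambda'(r^2+t\mu u)$, then for every $\varepsilon>0$ there is $K$ such that $\mathbb E\,G_h\otimes G'_h(|R-u|\ge\varepsilon)\le Ke^{-N/K}$.*
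4. *(Almeida–Thouless line [9].) Let $\mu>0$ and $y=\sqrt{r^2+\mu q}\,g$. If $q=\mathbb E\tanh^2y$ and $\mu\,\mathbb E\cosh^{-4}y\le1$, then $\chi=\delta_q$.*

The function $\bar F$ is symmetric and $1$-Lipschitz in $\ell^1$. Hence the convergence in part 1 is uniform over laws with bounded second moment. Also, $\bar F(h)/N\to\mathcal P(Y)$ whenever the empirical law of $h$ converges in $d_1$ to the law of $Y$.

We shall use an elementary fact about differentiable convex functions $e_N$:
$$e_N(0)\to e,\quad\limsup_N e_N(\lambda)\le e+\lambda d+K\lambda^2\ \text{ for small }|\lambda|\quad\Longrightarrow\quad e_N'(0)\to d.\tag{2}$$
The sign property in the next lemma is known. We include the short proof.

**Lemma 1.** *For every $\chi$ and $y>0$, $\partial_y^3\Phi_\chi(0,y)<0$. Consequently $v\mapsto\Phi_\chi(0,\sqrt v)$ is strictly concave, and $\mathbb Ef^{(4)}(rg)<0$.*

**Proof.** The function $w=\partial_y^3\Phi_\chi$ solves
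$$\partial_qw+\tfrac\mu2\partial_y^2w+\mu\chi([0,q])\big(\partial_y\Phi_\chi\,\partial_yw+3w\,\partial_y^2\Phi_\chi\big)=0 .$$
It vanishes at $y=0$ and is negative for $q=1$, $y>0$. The Feynman–Kac formula with killing at $0$ gives the sign. Thus $\partial_y\Phi_\chi(0,y)/y$ is strictly decreasing, and $\mathbb Ef^{(4)}(rg)=r^{-1}\mathbb E[gf'''(rg)]<0$. $\square$

**Lemma 2.** *If the empirical law of $(h_2,\dots,h_N)$ converges in $d_1$ to that of $rg$, then $\partial_1\bar F(y,h_2,\dots,h_N)\to f'(y)$ locally uniformly in $y$.*

**Proof.** Put $h_1=y$. Let $v\ge0$ be a nonzero Lipschitz function supported in $(y,y+\varepsilon)$. Apply (2) to $\bar F(h+\lambda v(h))/N$, using $\chi$ as a trial measure. This gives
$$\frac1N\sum_jv(h_j)\,\partial_j\bar F(h)\to\mathbb E\,v(rg)f'(rg).$$
Since $\bar F$ is symmetric and convex, $h_j>h_1$ implies $\partial_j\bar F\ge\partial_1\bar F$. Therefore $\limsup\partial_1\bar F\le f'(y+\varepsilon)$. The lower bound is analogous. Finally, $\partial_1\bar F$ is an average of translates of $\tanh y$, so the convergence is locally uniform. $\square$

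We now define the covariance of the new glass.

**Lemma 3.** *For $t\in[0,1]$ and $|\rho|\le1$, the equation*
$$u=\Lambda'(r^2\rho+t\mu u)\tag{3}$$
*has a unique solution $u_t(\rho)\in[-q_0,q_0]$. It is jointly continuous, and it is an odd power series in $\rho$ with nonnegative coefficients. Moreover,*
$$\Gamma(\rho):=r^2\int_0^\rho u_1(v)\,dv=\Lambda(r^2\rho)+\frac\mu2\int_0^1u_t(\rho)^2\,dt.\tag{4}$$
*The coefficients of $\rho^2$ and $\rho^4$ in $\Gamma$ are positive, and $\Gamma'(1)=r^2q_0$.*

**Proof.** The series (1) is even, and its coefficients of order $2$ and $4$ are positive. By Theorem 1(2), the right side of (3) maps $[-q_0,q_0]$ into itself, and $\mu\Lambda''(c)<1$ for $|c|<s^2$. This gives existence, uniqueness and continuity.

Iterating (3) from $u=0$ produces odd series with increasing nonnegative coefficients whose sum is at most $q_0$. Their limit is $u_t$, and it dominates $\Lambda'(r^2\rho)$ coefficientwise.

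For $|\rho|<1$, the function $I(t,\rho)=\Lambda(r^2\rho+t\mu u_t)-t\mu u_t^2/2$ satisfies $\partial_tI=\mu u_t^2/2$, $\partial_\rho I=r^2u_t$ and $I(t,0)=0$. This proves (4). $\square$

The last lemma is a variant of Chen's chaos estimates [8,10], and its main step follows his use of the Guerra–Talagrand bound. Let $\gamma_\rho$ be the centered Gaussian law on $\mathbb R^2$ with variances $r^2$ and correlation $\rho$.

**Lemma 4.** *Let $\mu>0$, $0<t<1$ and $\varepsilon>0$. There is $K$ with the following property. If $|\rho|\le1$ and the empirical law of the deterministic pairs $(h_i,h_i')$ is within $d_1$-distance $1/K$ of $\gamma_\rho$, then*
$$\mathbb E\,G_h\otimes G'_{h'}\big(|R-u_t(\rho)|\ge\varepsilon\big)\le Ke^{-N/K}.\tag{5}$$

**Proof.** First fix $\rho$ and let the pairs be independent with law $\gamma_\rho$.

*Overlaps larger than $q_0$.* Realize $z$ as the endpoint $B_1$ of a Brownian motion, and $z'$ as a conditionally independent copy given $B_t$. Apply Cauchy–Schwarz to the conditional Gibbs means of $\sigma^{\otimes2k}$. This gives
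$$\mathbb E\,G_h\otimes G'_{h'}(R^{2k})\le\mathbb E\,G_h\otimes G'_h(R^{2k}).$$
Since $t<1$, we have $u_t(1)<q_0$. By Theorem 1(3), the right side is at most $q_1^{2k}+Ke^{-N/K}$ for some $q_1<q_0$. Markov's inequality, with $k$ a small multiple of $N$, shows that $|R|>q_0$ has exponentially small probability.

*Overlaps in $[-q_0,q_0]$.* Let $Z(u)$ be the partition function of the pair restricted to $R=u$. Take a finitely supported measure $\tilde\chi$ on $[q_0,1]$ with atoms at both endpoints. Let $(v_a)$ be its Ruelle cascade, with overlaps $q_{ab}\ge q_0$ and $q_{aa}=1$ [4]. Take independent centered Gaussian families $(y_a,y'_a)$ and $(Y_a,Y'_a)$ with
$$\mathbb Ey_ay_b=\mathbb Ey'_ay'_b=\mu q_{ab},\qquad\mathbb Ey_ay'_b=t\mu u,$$
$$\mathbb EY_aY_b=\mathbb EY'_aY'_b=\tfrac\mu2q_{ab}^2,\qquad\mathbb EY_aY'_b=\tfrac{t\mu}2u^2.$$
Primed and unprimed variables are correlated only at the root of the cascade. With independent copies of $(y,y')$ at each site, compare the processes
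$$H(\sigma)+H'(\sigma')+\sqrt N(Y_a+Y'_a)\qquad\text{and}\qquad\sum_i(y_{i,a}\sigma_i+y'_{i,a}\sigma'_i).$$
Let $R^{jl}$ denote the four overlaps between two pairs of configurations. The covariance of the first process exceeds that of the second by
$$\frac{\mu N}2\Big[(R^{11}-q_{ab})^2+(R^{22}-q_{ab})^2+t(R^{12}-u)^2+t(R^{21}-u)^2\Big].$$
This is nonnegative and vanishes on the diagonal. Gaussian interpolation, followed by removal of the constraint with a multiplier $\lambda$, yields
$$\frac1N\mathbb E\log Z(u)\le p(\lambda)-\lambda u-\mu\int_0^1q\,\tilde\chi([0,q])\,dq,$$
$$p(\lambda)=\mathbb E\log\sum_av_a\sum_{\sigma,\sigma'=\pm1}e^{\sigma(h_1+y_a)+\sigma'(h_1'+y'_a)+\lambda\sigma\sigma'}.$$
We have $p''\le1$. At $\lambda=0$ the cascade recursion factorizes over the two systems. Hence $p(0)=2\log2+2\mathbb E\Phi_{\tilde\chi}(0,rg)$ and $p'(0)=\mathbb E\,\partial_y\Phi_{\tilde\chi}(q_0,y)\,\partial_y\Phi_{\tilde\chi}(q_0,y')$, where $y,y'$ have variance $s^2$ and covariance $r^2\rho+t\mu u$. Optimizing in $\lambda$ and letting $\tilde\chi\to\chi$, we obtain
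$$\frac1N\mathbb E\log Z(u)\le2\mathcal P(rg)-\frac12\big(\Lambda'(r^2\rho+t\mu u)-u\big)^2\le2\mathcal P(rg)-\frac{(1-t)^2}2\big(u-u_t(\rho)\big)^2.$$
The Parisi formula, Gaussian concentration and a union bound over $u$ give (5) for the random fields.

*Deterministic fields.* By Markov's inequality, (5) holds for some deterministic pairs whose empirical law tends to $\gamma_\rho$. Its left side is invariant under permutations of the sites. It changes by a factor at most $e^{2\eta N}$ when the fields move by $\eta N$ in $\ell^1$. This proves (5) in a neighborhood of $\gamma_\rho$. Compactness of $[-1,1]$ and continuity of $u_t$ give uniformity in $\rho$. $\square$

## 3. Mismatched Inference at Growing Rank

Let $\xi$ be an $N\times M$ matrix with rows $\xi_i$. Its entries are independent, with a symmetric sub-Gaussian law $P_\xi$ of variance one. The statistician observes
$$Y_{ij}=\sqrt{\frac\mu{2N}}\;\xi_i\cdot\xi_j+z_{ij},$$
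but believes that $M=1$ and that the signal is Rademacher. The resulting posterior is the case $\nu=\mu$ of the Gibbs measure $\langle\cdot\rangle$ with partition function
$$Z=\sum_\sigma\exp\Big(H(\sigma)+\frac{N\nu}2|m(\sigma)|^2\Big),\qquad m(\sigma)=\frac{\xi^\top\sigma}N\in\mathbb R^M.\tag{6}$$
We allow all $\mu\ge0$ and $\nu>0$. For fixed $M$, Theorem 2 of [1] states, after a rescaling of $x$, that
$$\frac1N\mathbb E\log Z\to\max_{x\in\mathbb R^M}\varphi(x),\qquad\varphi(x)=\mathcal P(\xi_1\cdot x)-\frac{|x|^2}{2\nu}.\tag{7}$$

The rank-one case is in [2], and more general mismatched and Mattis models are treated in [11,12]. Slowly growing rank is studied in the Bayes-optimal setting in [13]. For $\mu=0$ and $M$ proportional to $N$, the limiting pressure was recently obtained in [14,15]. These formulas describe the order $N$. When $M=o(N)$, the effects proved here lie below that order.

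Two older works on the case $\mu=0$ are closest to our mechanism. Amit, Gutfreund and Sompolinsky [16] analyzed mixture states and their dependence on the pattern law. Bovier, van Enter and Niederhauser [17] showed that, for two Gaussian patterns, a Gaussian process on the circle selects the equilibrium state. For $\mu>0$, Chen, Dey and Panchenko [18] used disorder chaos to prove a central limit theorem for a single SK free energy. We need the joint extremes of exponentially many such free energies.

## 4. The Glass of Mixture States

From now on,
$$\alpha:=M/N\to0,\qquad M/(\log N)^3\to\infty .$$
By Lemma 1, $v\mapsto\mathcal P(\sqrt v\,g)$ is an attained minimum of strictly concave functions, hence strictly concave. Thus $\mathcal P(rg)-r^2/(2\nu)$ has a unique maximizer $r\ge0$. We fix this $r$ and call the maximum $\varphi_*$.

**Definition 1.** *The model is in the mixture phase if $r>0$ and one of the following holds:*

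- *$P_\xi$ is Gaussian;*
- *$\mathbb E\xi_{11}^4>3$ and, for every $\varepsilon>0$, $\sup\{\varphi(x):M\ge1,\ \|x\|_\infty\ge\varepsilon\}<\varphi_*$.*

Theorem 3 below shows that $r>0$ whenever $\nu>1$ and $\nu\ge\mu$.

The second alternative holds for every law $\sqrt W g$ with $W$ bounded, nonconstant and independent of $g$. This includes the Gauss–Bernoulli law of sparse inference. Indeed, $\mathbb E\xi_{11}^4-3=3\operatorname{Var}W$, and $\xi_1\cdot x$ has the law of $\sqrt{W_x}\,g$ with $W_x=\sum_kW_kx_k^2$. Only bounded $x$ matter in the supremum. If $\|x\|_\infty\ge\varepsilon$, every limit law $W_\infty$ of $W_x$ is nondegenerate. Lemma 1 and Jensen's inequality then give $\mathcal P(\sqrt{W_\infty}\,g)<\mathcal P(\sqrt{\mathbb EW_\infty}\,g)$.

Let $\mathcal H$ be the centered Gaussian process on the unit sphere of $\mathbb R^M$ with covariance $\Gamma(e\cdot e')$, where $\Gamma$ is given by (4). It is a mixed even $p$-spin Hamiltonian. Set
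$$V(e)=M\|e\|_4^4-1\ge0,\qquad\mathcal E(\theta)=\lim_{M\to\infty}\mathbb E\max_{|e|=1}\Big\{\frac{\mathcal H(e)}{\sqrt M}-\theta V(e)\Big\}.$$
For $\theta=\infty$, the maximum is over the cube $\{\pm M^{-1/2}\}^M$, where $V=0$. Thus $\mathcal E(0)$ is a spherical ground state energy and $\mathcal E(\infty)$ is an Ising one. Finally, with $\mathbf g$ a standard Gaussian vector in $\mathbb R^N$, define
$$D_N(x)=\mathbb EF(\xi x)-\frac{N|x|^2}{2\nu},\qquad L_N=\max_{v\ge0}\Big\{\mathbb EF(v\mathbf g)-\frac{Nv^2}{2\nu}\Big\},$$
$$a=-\frac{r^4}{24}\big(\mathbb E\xi_{11}^4-3\big)\,\mathbb Ef^{(4)}(rg).$$
The number $L_N$ depends on neither $M$ nor $P_\xi$, and $L_N/N\to\varphi_*$. In the mixture phase, $a>0$ unless $P_\xi$ is Gaussian.

**Theorem 2 (Second-order pressure).** *Suppose that the model is in the mixture phase and that $a\sqrt{N/M^3}\to\theta\in[0,\infty]$. Then*
$$\frac{\log Z-\max D_N}{\sqrt{NM}}\to\mathcal E(\theta)\quad\text{in }L^1,\qquad\max D_N=L_N-(1+o(1))\frac{aN}M.\tag{8}$$
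*Under $\mathbb E\langle\cdot\rangle$, the empirical law of $(\sqrt M|m_k|/|m|)_{k\le M}$ converges in probability to $\delta_1$ if $\theta=\infty$, and to the law of $|g|$ if $\theta=0$.*

*For Rademacher patterns and any $\mu,\nu$, the ratio in (8) tends instead to $0$.*

### 4.1. The Limiting Ground State

**Lemma 5.** *The limit $\mathcal E(\theta)$ exists, and*
$$\mathcal E(0)=\frac12\inf_\omega\int_0^1\Big(\Gamma''\omega+\frac1\omega\Big)d\rho,\tag{9}$$
*where $\omega$ ranges over positive, concave, nonincreasing functions. Let $S_\delta$ be the set of unit vectors $e$ such that the empirical law of $\sqrt Me$ is at $d_2$-distance at least $2\delta$ from that of $g$. For every $\delta>0$,*
$$\limsup_M M^{-1/2}\,\mathbb E\max_{S_\delta}\mathcal H<\mathcal E(0).\tag{10}$$
*Moreover, $0<\mathcal E(\infty)<\mathcal E(0)<\sqrt{\Gamma'(1)}$.*

The value $\sqrt{\Gamma'(1)}$ is what constant, that is replica symmetric, functions $\omega$ give in (9).

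**Proof.** We use the Guerra–Toninelli argument [19]. In the variables $\sqrt Me$, the penalty $MV$ is a sum over coordinates. Restrict the sphere in dimension $M_1+M_2$ to a product of two spheres. Convexity of $\Gamma$ and Slepian's inequality show that $M$ times the expected maximum is superadditive. The expected maximum is at most $\sqrt{\Gamma'(1)}$ by Sudakov–Fernique, so the limit exists.

For polynomial $\Gamma$, the formula of Chen–Sen and Jagannath–Tobasco [20,21] is
$$\lim_M\mathbb E\max_e\Big\{\frac{\mathcal H(e)}{\sqrt M}+he_1\Big\}=\frac12\inf_\omega\Big\{\int_0^1\Big(\Gamma''\omega+\frac1\omega\Big)d\rho+h^2\omega(0)\Big\}.\tag{11}$$
Replacing $\Gamma$ by a truncation $\Gamma_n$ changes the left side by at most $(\Gamma'(1)-\Gamma_n'(1))^{1/2}$. On the right side, near-minimizers have bounded $\omega(0)$, because $\omega(\rho)\ge(1-\rho)\omega(0)$ and $\Gamma''(0)>0$. That side therefore changes by at most $K(\Gamma'(1)-\Gamma_n'(1))$, and (11) extends to our $\Gamma$. In the same way, $\mathcal E(\infty)>0$ is the increasing limit of the zero-temperature Parisi formulas [22] for $\Gamma_n$.

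Since $\Gamma''(\rho)>\Gamma'(1)$ near $\rho=1$, the best constant $\omega$ is improved by subtracting a small multiple of $(\rho-\rho_0)_+$, with $\rho_0$ close to $1$. Thus $\mathcal E(0)<\sqrt{\Gamma'(1)}$.

For (10), let $T=\{e:\mathcal H(e)\ge\max\mathcal H-\varepsilon\sqrt M\}$, and let $\zeta$ be an independent standard Gaussian vector. Apply (11) to $\mathcal H(e)+\sqrt\varepsilon\,\zeta\cdot e$. For large $M$ it gives $\mathbb E\sup_T\zeta\cdot e\le K\sqrt{\varepsilon M}$. By the inequalities of Markov and Sudakov, with probability at least $1-K\varepsilon^{1/4}$ the set $T$ is covered by $\exp(K\sqrt\varepsilon M/\delta^2)$ balls of radius $\delta$ centered on the sphere.

The law of $T$ is rotation invariant, and the $\delta$-neighborhood of $S_\delta$ has exponentially small measure. For small $\varepsilon$, the set $T$ therefore misses $S_\delta$ with probability at least $1/2$. Concentration of the maxima gives (10). The cube lies in some $S_\delta$, so $\mathcal E(\infty)<\mathcal E(0)$. $\square$

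We record two more facts. By Dudley's bound, for $\delta\le1/2$,
$$\mathbb E\sup_{|e-e'|\le\delta}\big(\mathcal H(e)-\mathcal H(e')\big)\le K\delta\sqrt{M\log(1/\delta)}.\tag{12}$$
Next, let $e_\theta$ be a maximizer in the definition of $\mathcal E(\theta)$. Then $V(e_\theta)\le V(e_0)$, and $e_0$ can be taken uniform on the sphere. Hence
$$\mathbb EV(e_\theta)\le2.\tag{13}$$
In particular, the expected maximum is $2$-Lipschitz in $\theta$, uniformly in $M$.

### 4.2. Reduction to a Finite Landscape

Put $X(x)=F(\xi x)-\mathbb EF(\xi x)$, $\mathcal B=\{|x|\le3\nu\}$ and $\hat x=x/|x|$. All maximizers of $D_N$ lie in $\mathcal B$. For every $x$,
$$\frac{N\nu}2|m|^2=\sigma\cdot\xi x-\frac{N|x|^2}{2\nu}+\frac N{2\nu}|x-\nu m|^2.$$
Hence $\log Z\ge\sup_{\mathcal B}(X+D_N)$.

The event $\|\xi\|\le2\sqrt N$ fails with probability at most $Ke^{-N/K}$, and on it $|\nu m|\le2\nu$. Given $S\subset\mathcal B$, split it into $e^{KM\log(1/\alpha)}$ pieces of diameter $\sqrt\alpha$. On this event, the partition function restricted to $\nu m\in S$ satisfies
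$$\log Z(S)\le\sup_S(X+D_N)+KM\log(1/\alpha).\tag{14}$$
The last term is $o(\sqrt{NM})$. The exceptional event is negligible in $L^1$, since the relevant second moments are polynomial in $N$.

Each supremum in (14) is a convex, $K\sqrt N$-Lipschitz function of $(\xi,z)$. By the Efron–Stein inequality, its variance is at most $KN$ times the expected largest squared change of a resampled entry. Thus
$$\operatorname{Var}\sup_S(X+D_N)\le KN\log N=o(NM).\tag{15}$$
It therefore suffices to compute expected suprema.

We smooth a maximum over a finite set $T$ by $b^{-1}\log\sum_{x\in T}e^{b(\cdot)}$, at a cost of at most $b^{-1}\log|T|$. As in Lindeberg's method [23], we then change one row at a time. Let $[\,\cdot\,]$ denote averaging over independent $x,x'$ drawn from a fixed probability vector. If the variables $\Delta_x$ are uniformly sub-Gaussian and $b\le1$, then
$$\frac1b\mathbb E\log[e^{b\Delta_x}]=[\mathbb E\Delta_x]+\frac b4\big[\mathbb E(\Delta_x-\Delta_{x'})^2\big]+O(b^2).\tag{16}$$
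Indeed, the third derivative of $\log[e^{b\Delta}]$ is bounded by $8[|\Delta|^3e^{|\Delta|}][e^{|\Delta|}]$.

**Proposition 1 (Coarse graining).** *Let $0<\delta<1/2$. Suppose that $T\subset\mathcal B$ is covered by $n\le(K/\delta)^M$ sets of diameter $\delta$, and let $w:T\to\mathbb R$ be bounded. There is $T^*\subset T$ with $|T^*|\le ne^{K(\log N)^3}$ such that*
$$\mathbb E\sup_T(X+w)\le\mathbb E\max_{T^*}(X+w)+\Big(K\sqrt{\delta\log(1/\delta)}+o(1)\Big)\sqrt{NM}.$$
*The error is uniform in $T$ and $w$.*

**Proof.** *Classes of laws.* Call $k$ admissible if it is analytic on the strip $|\operatorname{Im}y|\le1$ and $|k(y)|\le K(1+|y|)^2$ there. We divide $\mathcal B$ into $e^{K(\log N)^3}$ classes so that, within a class,
$$|\mathbb Ek(\xi_1\cdot x)-\mathbb Ek(\xi_1\cdot x')|\le K/N\quad\text{for all admissible }k.\tag{17}$$
The Fourier transform of $k(y)/(4+y^2)^2$ is $O(e^{-|t|})$. It therefore suffices to determine
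$$t\mapsto\mathbb E\big[(4+(\xi_1\cdot x)^2)^2e^{it\xi_1\cdot x}\big]$$
to accuracy $K/N$ on $|t|\le\log N$. These functions are entire and uniformly bounded on $|\operatorname{Im}t|\le2$. At each integer in $[-\log N-1,\log N+1]$, round their first $\lceil\log N\rceil$ Taylor coefficients to accuracy $1/N$. The rounded values define the classes.

*Cells.* Split $T$ into pieces of diameter $\alpha$ and keep a near-maximizer of $w$ in each. Since $\mathbb E\|\xi\|\le K\sqrt N$, this costs $O(M)$. We may thus assume that $\log|T|\le KM\log(1/\alpha)$. Partition $T$ into cells according to the given cover and the classes. Let $x^*$ maximize $w$ in the cell of $x$, and let $T^*$ be the set of these points.

*Replacement.* Smooth the maximum with $b=\alpha^{3/8}$. When all other fields are fixed, the field $y$ at site $i$ contributes to $F$ the amount
$$k_x(y)=\log(\cosh y+\beta_x\sinh y),$$
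where $\beta_x\in(-1,1)$ is independent of row $i$. The derivative of $k_x$ is a translate of $\tanh$, so it is analytic and uniformly bounded on the strip. One row at a time, replace $\Delta_x=k_x(\xi_i\cdot x)$ by
$$\Delta^*_x=k_x(\xi_i\cdot x^*)+\zeta_i\cdot(x-x^*)+K_0\sqrt\delta\,\zeta'_{i,x^*}.$$
Here the $\zeta_i\in\mathbb R^M$ and $\zeta'_{i,x^*}\in\mathbb R$ are independent standard Gaussians. By (17), the means of $\Delta_x$ and $\Delta_x^*$ differ by $O(1/N)$. We claim that
$$\mathbb E(\Delta_x-\Delta_{x'})^2\le\mathbb E(\Delta^*_x-\Delta^*_{x'})^2+K/N.\tag{18}$$

If $x,x'$ lie in different cells, moving them to their representatives changes the left side by $O(\delta)$. The variables $\zeta'$ compensate for this when $K_0$ is large.

If they lie in the same cell, let $Q(y,y')=(k_x(y)-k_{x'}(y'))^2$, and put $Q_j(y)=\int_0^y\partial_jQ(v,v)\,dv$ for $j=1,2$. Both $Q_j$ are admissible, and $Q_1(y)+Q_2(y)=Q(y,y)$. Since $|\partial_1\partial_2Q|\le2$,
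$$|Q(y,y')-Q_1(y)-Q_2(y')|\le(y-y')^2.$$
By (17), the left side of (18) is at most $\mathbb EQ(\xi_i\cdot x^*,\xi_i\cdot x^*)+|x-x'|^2+K/N$. This is the right side of (18).

By (16), the total loss from smoothing and from the $N$ replacements is at most
$$K\big(N\alpha^{5/8}\log(1/\alpha)+N\alpha^{3/4}+1\big)=o(\sqrt{NM}).$$
The added Gaussian terms have expected maximum at most $\delta\sqrt{NM}+K\sqrt{\delta N\log|T^*|}$. Finally, (17) gives $|\mathbb EF(\xi x)-\mathbb EF(\xi x^*)|\le K$, and $w(x)\le w(x^*)$. $\square$

Each $X(x)$ is sub-Gaussian with variance proxy $KN$. This follows from Gaussian concentration in $z$ and from revealing the rows of $\xi$ one at a time. Proposition 1 therefore gives
$$\mathbb E\sup_{\mathcal B}X\le K\sqrt{NM}.\tag{19}$$

### 4.3. Gaussian Equivalence

Assume $r>0$. For a sequence $\eta_N\to0$, let
$$T_N=\{x:\ ||x|-r|\le\eta_N,\ \|x\|_\infty\le\eta_N\}.$$
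For Gaussian patterns, omit the second condition.

**Proposition 2.** *Uniformly over nonempty $T\subset T_N$ and bounded $w$,*
$$\mathbb E\sup_{x\in T}\big(X(x)+w(x)\big)=\mathbb E\sup_{x\in T}\big(\sqrt N\,\mathcal H(\hat x)+w(x)\big)+o(\sqrt{NM}).$$

**Proof.** By Proposition 1 for the upper bound and (12) for the lower bound, we may assume that $|T|\le e^{KM}$. Smooth with $b=L\sqrt\alpha$, at a cost $K\sqrt{NM}/L$. We show that the smoothed expectations differ by $o(bN)$, and then let $L\to\infty$.

With probability tending to one, the empirical law of $(\xi x,\xi x')$ is $d_1$-close to $\gamma_{\hat x\cdot\hat x'}$ for all $x,x'\in T$ simultaneously. For each bounded Lipschitz test function, this follows from the central limit theorem, Hoeffding's inequality and a union bound over $e^{o(N)}$ pairs. The bound $\|\xi\|\le2\sqrt N$ controls the tails.

*The couplings.* Condition on $\xi$ and write $z=B_1$ as before. Let $\pi_{t,x}=\mathbb E[G_{\xi x}\mid\xi,B_t]$. The martingales $\mathbb E[F(\xi x)\mid\xi,B_t]$ have covariation rates
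$$\frac{\mu N}2\,\pi_{t,x}\otimes\pi_{t,x'}(R^2).$$
By Lemma 3, there is an independent Gaussian martingale with rates $\frac{\mu N}2u_t(\hat x\cdot\hat x')^2$. Follow the first martingale up to time $t$, and use the increments of the second afterwards. This is a martingale form of the comparison in [24].

The Hessian of the smoothed maximum has entries of total absolute value at most $2b$. By Itô's formula, exchanging the two martingales costs at most
$$KbN\int_0^1\mathbb E\max_{x,x'\in T}\Big|\pi_{t,x}\otimes\pi_{t,x'}(R^2)-u_t(\hat x\cdot\hat x')^2\Big|\,dt.$$
For each $t\in(0,1)$, Lemma 4 and a union bound show that the integrand tends to zero. The cost is therefore $o(bN)$. This step is empty when $\mu=0$.

*The patterns.* It remains to replace $\bar F(\xi x)-\mathbb E\bar F(\xi x)$. Reveal the rows in order. Given the first $i-1$ rows, the $i$-th martingale difference is the centered version of $k_{i,x}(\xi_i\cdot x)$. Here $k_{i,x}(y)$ is the average of $\bar F$ over the later rows, with field $y$ at site $i$.

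These functions are $1$-Lipschitz. By Lemma 2 and the convergence of empirical laws, for every $y_0$,
$$\max_i\ \mathbb E\max_{x\in T}\sup_{|y|\le y_0}|k_{i,x}'(y)-f'(y)|\to0.$$
The covariance of $f(h)$ and $f(h')$ under $\gamma_\rho$ is $\Lambda(r^2\rho)$. Hence the conditional covariances of the martingale differences approach $\Lambda(r^2\hat x\cdot\hat x')$, uniformly over pairs and in expectation. Replace the differences, starting from the last, by independent Gaussian processes with this covariance. By (16), the cost is $N(o(b)+O(b^2))$.

By (4), the two Gaussian parts have total covariance $N\Gamma(\hat x\cdot\hat x')$. $\square$

### 4.4. Proof of Theorem 2

*Localization.* We have $D_N/N-\varphi\to0$ uniformly on $\mathcal B$. Flat vectors show that $\liminf\max D_N/N\ge\varphi_*$. By Definition 1, the central limit theorem and uniqueness of $r$, we can choose $\eta_N\to0$ so slowly that
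$$\sup_{\mathcal B\setminus T_N}D_N\le\max D_N-N\alpha^{1/4}.$$
We also require $\eta_N\ge M^{-1/8}$ and $\eta_N\ge|r_N-r|$, where $r_N\to r$ attains $L_N$. By (15) and (19), the complement of $T_N$ can be discarded.

*The quartic term.* We claim that, uniformly on $T_N$,
$$\mathbb EF(\xi x)=\mathbb EF(|x|\mathbf g)-(1+o(1))\,aN\|\hat x\|_4^4.\tag{20}$$
For Gaussian patterns this is immediate. Otherwise, replace the fields $\xi_i\cdot x$ by $|x|g_i$ one at a time. The $i$-th difference is $\mathbb Ek_i(\xi_i\cdot x)-\mathbb Ek_i(|x|g)$, where $k_i(y)$ is the expected value of $F$ with field $y$ at site $i$.

The derivatives of $k_i$ of each order are uniformly bounded, and $k_i'\to f'$ by Lemma 2. Hence $k_i^{(4)}\to f^{(4)}$ locally uniformly, and uniformly in $i$ and $x$. Now replace the entries of $\xi_i$ by Gaussians one at a time. Symmetry and Taylor's formula show that the difference is
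$$\frac{\mathbb E\xi_{11}^4-3}{24}\|x\|_4^4\big(\mathbb Ef^{(4)}(rg)+o(1)\big)+O(\|x\|_6^6).$$
This proves (20). Since $\|\hat x\|_4^4=(1+V(\hat x))/M$, the formula for $\max D_N$ follows.

*The case $\theta<\infty$.* Here $aN/M=(\theta+o(1))\sqrt{NM}$. Proposition 2, (20) and the Lipschitz continuity in $\theta$ give the upper bound in (8). For the lower bound, use the points $r_Ne\in T_N$. By (13), the maximizer of the penalized Gaussian problem satisfies $r_N\|e\|_\infty\le\eta_N$ with probability tending to one. Restricting to $T_N$ therefore costs $o(\sqrt{NM})$.

*The case $\theta=\infty$.* By (19), only points with $D_N\ge\max D_N-K\sqrt{NM}$ matter. By (20), these satisfy $V(\hat x)\to0$. The squared distance from $\hat x$ to the cube is at most $V(\hat x)$. Proposition 2 and (12) give the upper bound.

For the lower bound, use all coordinate sign changes of one maximizer of $D_N$. They are all maximizers, because $P_\xi$ is symmetric. After normalization they approximate every vertex of the cube.

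*The profile of $m$.* If $\theta=\infty$, the preceding argument and (14) show that $V(m/|m|)\to0$ in probability. If $\theta=0$, apply Proposition 2 to $\{x\in T_N:\hat x\in S_\delta\}$. By (10), (14) and (15), this set has vanishing Gibbs weight.

*Rademacher patterns.* Consider points with $D_N(x)\ge\max D_N-o(N)$. Along a subsequence, $|x|\to v$ and $\xi_1\cdot x$ converges, with all moments, to some $Y$. Comparison with a point on a coordinate axis gives $\mathcal P(Y)\ge\mathcal P(v)$. By Lemma 1 and Jensen's inequality, $Y^2=v^2$ almost surely. Thus
$$2\big(|x|^4-\|x\|_4^4\big)=\operatorname{Var}\big((\xi_1\cdot x)^2\big)\to0,$$
so $x$ approaches the coordinate axes. These points are covered by $KM/\delta$ sets of diameter $\delta$. Proposition 1 with $w=0$ now has $\log|T^*|=o(M)$. Letting $\delta\to0$ shows that the expected supremum of $X$ over these points is $o(\sqrt{NM})$. $\square$

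## 5. Replica Symmetry Breaking in the Posterior

We now consider $\nu>1$ and $0\le\mu\le\nu$. This range contains the inference problem at every signal-to-noise ratio $\mu>1$, as well as the Hopfield model at every low temperature. Define $s>0$ and $q$ by
$$\mathbb E\cosh^{-2}(sg)=\frac1\nu,\qquad q=1-\frac1\nu .$$
For centered Gaussians $y,y'$ with variance $s^2$ and covariance $c$, put
$$A(c)=\mathbb E\big[\cosh^{-2}y\,\cosh^{-2}y'\big].$$
For two independent samples from (6), let $\rho_{12}$ be the cosine of the angle between $m(\sigma^1)$ and $m(\sigma^2)$.

**Theorem 3 (Onset of replica symmetry breaking).** *In this range, $r^2=s^2-\mu q>0$ and the SK part is replica symmetric, with $\chi=\delta_q$. Moreover,*
$$\mathcal E(0)=\int_0^{s^2}\sqrt{A(c)\big(1-\mu A(c)\big)}\,dc.\tag{21}$$
*If the patterns are Gaussian, then for every $\rho\in(0,1)$,*
$$\sqrt{\frac NM}\;\mathbb E\big\langle\mathbf 1(|\rho_{12}|\le\rho)\big\rangle\longrightarrow\Pi(\rho):=\frac{A'(c)}{2\big[A(c)(1-\mu A(c))\big]^{3/2}},\tag{22}$$
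*where $c\in(0,s^2)$ solves $c-\mu\int_0^cA=r^2\rho$. The function $\Pi$ is continuous and strictly increasing, with $\Pi(0)=0$.*

### 5.1. The Explicit Minimizer

Integration by parts gives
$$s^2/\nu=\mathbb E[sg\tanh(sg)]>\mathbb E\tanh^2(sg)=q.$$
Hence $v_0=s^2-\mu q>0$. Also $\mu A(s^2)<\mu/\nu\le1$. By Theorem 1(4), the minimizer for the field $\sqrt{v_0}\,g$ is $\delta_q$. Using this measure as a trial measure, together with Lemma 1, we get
$$\mathcal P(\sqrt v\,g)\le\mathcal P(\sqrt{v_0}\,g)+\frac{v-v_0}{2\nu}.$$
Thus $r^2=v_0$ and $\Lambda''=A$.

With $c=r^2\rho+\mu u_1(\rho)$, equation (3) gives
$$\frac{dc}{d\rho}=\frac{r^2}{1-\mu A(c)},\qquad\Gamma''(\rho)=\frac{r^4A(c)}{1-\mu A(c)}.$$
The integrand in (9) is minimized pointwise by $\omega=(\Gamma'')^{-1/2}$, which is smooth on $[0,1]$. We show that this $\omega$ is concave and nonincreasing.

The product formula for $\cosh$ shows that $\cosh^{-2}y$ is a positive mixture of the functions $e^{-\lambda y^2/2}$. Hence $A$ is a positive mixture of the functions
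$$\big[(1+\lambda s^2)(1+\lambda's^2)-\lambda\lambda'c^2\big]^{-1/2}.$$
Each has the form $B^{-2}$ with $B$ positive and concave. The power mean of exponent $-2$ is concave and increasing in its arguments, so $A^{-1/2}$ is concave. Now
$$-\omega'(\rho)=-\big(A^{-1/2}\big)'(c)\,\big(1-\mu A(c)\big)^{-3/2}=\Pi(\rho).$$
This is a product of nonnegative nondecreasing functions. It is also analytic on $(-1,1)$, vanishes at $0$, and is positive for $\rho>0$. It is therefore strictly increasing on $[0,1]$. Thus $\omega$ is the minimizer in (9), and $\mathcal E(0)=\int_0^1\sqrt{\Gamma''}$. Changing variables to $c$ gives (21).

### 5.2. The Overlap Distribution

Assume that the patterns are Gaussian. Given $\sigma$, draw $x$ from $\mathcal N(\nu m(\sigma),\frac\nu NI)$. The marginal density of $x$ is proportional to $e^{X(x)+D_N(x)}$, and the conditional law of $\sigma$ given $x$ is $G_{\xi x}$.

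By (14), (19) and Gaussian concentration, for each fixed $\eta>0$ the events $||x|-r|>\eta$ and $|x-\nu m|>\eta$ have exponentially small probability. It therefore suffices to prove (22) with $\rho_{12}=\hat x^1\cdot\hat x^2$. We may also restrict $x$ to the shell $r/2\le|x|\le3\nu$.

Let $\tau$ be a finite linear combination of functions $\cos(\kappa y)$, with a constant subtracted so that $\mathbb E\tau(g)=0$. For standard Gaussians $g,g'$ with correlation $\rho$, define
$$\psi(\rho)=\mathbb Ef(rg)\tau(g'),\qquad U(x)=\sum_i\tau(\xi_i\cdot\hat x).$$
We compute $\mathbb E\langle U\rangle$ in two ways.

*First computation.* Add $\varepsilon U(x)$ to the exponent of the density on the shell. Propositions 1 and 2 remain valid for $X+\varepsilon U$, with the following changes.

- In Proposition 1, the row function becomes $k_x(y)+\varepsilon\tau(y/|x|)$. Its derivative is still analytic and bounded on the strip. The term $\zeta_i\cdot(x-x^*)$ is multiplied by a constant. By (17), $|x|$ varies by $O(1/N)$ in a cell, so replacing $|x|$ by $|x^*|$ costs $O(1)$.
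- In Proposition 2, the martingale in the couplings is unchanged. In the row martingale, $f$ becomes $f+\varepsilon\tau(\cdot/r)$.

The new covariance is $\Gamma+2\varepsilon\psi+\varepsilon^2\mathbb E\tau(g)\tau(g')$. Gaussian concentration replaces (15) in the localization to $T_N$.

Let $Z_\varepsilon$ be $(N/2\pi\nu)^{M/2}$ times the integral of $e^{X+D_N+\varepsilon U}$ over the shell. Note that
$$(N/2\pi\nu)^{M/2}\operatorname{vol}(\mathcal B)\le e^{KM\log(1/\alpha)}.\tag{23}$$
Bound the integrand by its supremum, and use $\omega$ as a trial function in (9). This gives
$$\limsup_N\frac{\mathbb E\log Z_\varepsilon-L_N}{\sqrt{NM}}\le\mathcal E(0)+\varepsilon\int_0^1\psi''\omega+K\varepsilon^2.$$
At $\varepsilon=0$, the ratio converges to $\mathcal E(0)$ by Theorem 2. By (2),
$$\frac{\mathbb E\langle U\rangle}{\sqrt{NM}}\to\int_0^1\psi''\omega.\tag{24}$$

*Second computation.* The function $\ell(y)=\int_0^1\mathbb E\tau'(ty+\sqrt{1-t^2}\,g)\,dt$ is odd and bounded with all its derivatives. It satisfies $\tau(y)=y\ell(y)-\ell'(y)$. Integrate by parts in $\xi_i$ and exchange the two replicas in the last term. The result is
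$$\frac{\mathbb E\langle U\rangle}N=\mathbb E\big\langle|x^1|\,\Xi(\sigma^1,\hat x^1,\hat x^2)\big\rangle,\tag{25}$$
$$\Xi(\sigma,e,e')=\frac1N\sum_i\sigma_i\big(\ell(\xi_i\cdot e)-\rho\,\ell(\xi_i\cdot e')\big),\qquad\rho=e\cdot e'.$$
We claim that for each $\eta>0$, outside an event of probability $o(\sqrt\alpha)$, the following holds for all unit vectors $e'$:
$$\Big||x|\,\Xi(\sigma,\hat x,e')-\psi(1)+\psi(\rho)\Big|\le\eta(1-\rho^2)+K\alpha^{1/3}\sqrt{1-\rho^2}.\tag{26}$$

Before restriction to the shell, the density of $x$ is a Gaussian mixture bounded by $(N/2\pi\nu)^{M/2}$. By (23), it is enough to consider a deterministic $x$ with $|x|$ close to $r$, and $\sigma\sim G_{\xi x}$. We show that (26) then fails on $\{\|\xi\|\le2\sqrt N\}$ with probability at most $K\exp(-N\alpha^{2/3}/K)$.

Write $e=\hat x$, $y_i=\xi_i\cdot e$ and $e'=e\cos t+n\sin t$, with $n$ a unit vector orthogonal to $e$ and $t\in(0,\pi)$. The components of the rows orthogonal to $e$ are independent of $(y,\sigma)$. Consider
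$$\frac1{N\sin t}\sum_i\sigma_i\big(\ell(\xi_i\cdot e')-\ell(\rho y_i)\big)=\frac1N\sum_i\sigma_i(\xi_i\cdot n)\int_0^1\ell'\big(y_i\cos t+\lambda\,\xi_i\cdot n\sin t\big)d\lambda .$$
This quantity is $K/\sqrt N$-Lipschitz in those components. On $\{\|\xi\|\le2\sqrt N\}$, both it and its conditional mean given $(y,\sigma)$ are $K$-Lipschitz in $(t,n)$. Use Gaussian concentration on a net of mesh $\sqrt\alpha$. With the required probability, $\Xi$ is within $K\alpha^{1/3}\sqrt{1-\rho^2}$ of its conditional mean, which equals
$$\frac{1-\rho^2}N\sum_i\sigma_iv_\rho(y_i),\qquad v_\rho(y)=\frac{\ell(y)-\rho\,\mathbb E\ell(\rho y+\sqrt{1-\rho^2}\,g)}{1-\rho^2}.$$

The numerator of $v_\rho$ vanishes at $\rho=\pm1$. Differentiating it in $\rho$ shows that $|v_\rho|+|v_\rho'|\le K(1+|y|)$. Hence the family $(v_\rho)$ is approximated, up to an arbitrarily small multiple of $1+y^2$, by finitely many bounded Lipschitz functions.

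For each such function $v$, the average $N^{-1}\sum_i\sigma_iv(y_i)$ is close to $\mathbb Ef'(rg)v(g)$ outside an exponentially unlikely event. To see this, apply Chernoff's bound under $G_{\xi x}$, then Gaussian concentration, and use the consequence of the Parisi formula
$$\frac1N\mathbb E\big[F(\xi x+\lambda v(y))-F(\xi x)\big]\le\lambda\,\mathbb Ef'(rg)v(g)+K\lambda^2+K\big||x|-r\big|+o(1).$$
Finally, integration by parts gives $\psi(\rho)=r\rho\,\mathbb Ef'(rg)\ell(g')$. Therefore
$$r(1-\rho^2)\,\mathbb Ef'(rg)v_\rho(g)=\psi(1)-\psi(\rho),$$
which proves (26).

*Identification of the law.* We have $\alpha^{1/3}\sqrt{1-\rho^2}\le\alpha^{1/12}(1-\rho^2)+\alpha^{7/12}$. Equations (24)–(26) thus give
$$\frac{\mathbb E\langle\psi(1)-\psi(\rho_{12})\rangle}{\sqrt\alpha}=\int_0^1\psi''\omega+o(1)\Big(1+\frac{\mathbb E\langle1-\rho_{12}^2\rangle}{\sqrt\alpha}\Big).\tag{27}$$

In normalized Hermite coefficients, $\psi(\rho)=\sum_nf_n\tau_n\rho^n$, where the $f_n$ are the coefficients of $f(r\,\cdot)$. They decay faster than any power of $n$. For even $n\ge2$ they are nonzero, because $\mathbb Ef^{(n)}(rg)=\mathbb E(\cosh^{-2})^{(n-2)}(sg)$ and $\cosh^{-2}$ has a positive Fourier transform. Our functions $\tau$ are dense among the even centered functions in Gaussian $L^2$. Hence $\psi$ can approximate $\rho^p$ in $C^2([-1,1])$, for each even $p\ge2$.

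Approximating $\rho^2$ in (27) first shows that $\alpha^{-1/2}\mathbb E\langle1-\rho_{12}^2\rangle$ is bounded. It then follows, for every even $p\ge2$, that
$$\frac{\mathbb E\langle1-\rho_{12}^p\rangle}{\sqrt\alpha}\to\int_0^1p(p-1)\rho^{p-2}\omega\,d\rho=p\,\omega(1)+\int_0^1(1-\rho^p)\,d\Pi(\rho).$$
The functions $(1-\rho^p)/(1-\rho^2)$ span the even polynomials. Therefore the measures $\alpha^{-1/2}(1-\rho^2)\,\mathbb P(|\rho_{12}|\in d\rho)$ converge weakly on $[0,1]$ to $(1-\rho^2)\,d\Pi+2\omega(1)\delta_1$. Restricting to $[0,\rho]$ and dividing by the weight proves (22). $\square$

The theorems hold along every admissible sequence $(N,M)$, so a diagonal argument carries them to small extensive rank.

**Corollary 1.** *Let $M=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed. In the mixture phase,*
$$\lim_{\alpha\downarrow0}\limsup_{N\to\infty}\Big|\frac{N^{-1}\mathbb E\log Z-\varphi_*}{\sqrt\alpha}-\mathcal E(0)\Big|=0.$$
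*For Gaussian patterns with $\nu>1$ and $\mu\le\nu$, (22) holds in the same double limit. In particular, fix an interval $(\rho_1,\rho_2)$ with $0<\rho_1<\rho_2<1$. For all sufficiently small $\alpha$, the probability that $|\rho_{12}|$ lies in this interval stays bounded away from zero as $N\to\infty$.*

## 6. Conclusions and Perspectives

For Gaussian signals, the mismatched posterior of [1] becomes glassy through the growth of the hidden rank. Its overlap distribution develops a continuous part of mass of order $\sqrt{M/N}$, given by (22), although the SK part is strictly replica symmetric. For sparse signals, the flat mixtures favored by the finite-rank formula (7) describe the posterior when $M\ll N^{1/3}$, and they fail to do so when $M\gg N^{1/3}$.

Three limitations remain. The condition $M\gg(\log N)^3$ comes from counting classes of laws in Proposition 1, and we expect that $M\to\infty$ suffices. The centering $L_N$ is a finite-volume quantity, and replacing it by $N\varphi_*$ in (8) requires a separate finite-size estimate for the SK model. Finally, (22) is proved only for Gaussian patterns with $\mu\le\nu$. For sparse patterns of rank $M\ll N^{1/3}$, we expect the zero-temperature Parisi measure of the Ising model with covariance $\Gamma$ to take the place of $\Pi$.

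## References

1. Camilli, F.; Contucci, P.; Mingione, E. The onset of Parisi's complexity in a mismatched inference problem. *Entropy* **2024**, *26*, 42.
2. Camilli, F.; Contucci, P.; Mingione, E. An inference problem in a mismatched setting: A spin-glass model with Mattis interaction. *SciPost Phys.* **2022**, *12*, 125.
3. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press, 2018.
4. Talagrand, M. *Mean Field Models for Spin Glasses, Volume II*; Springer, 2011.
5. Auffinger, A.; Chen, W.-K. The Parisi formula has a unique minimizer. *Commun. Math. Phys.* **2015**, *335*, 1429–1444.
6. Guerra, F. Broken replica symmetry bounds in the mean field spin glass model. *Commun. Math. Phys.* **2003**, *233*, 1–12.
7. Talagrand, M. The Parisi formula. *Ann. Math.* **2006**, *163*, 221–263.
8. Chen, W.-K. Disorder chaos in the Sherrington–Kirkpatrick model with external field. *Ann. Probab.* **2013**, *41*, 3345–3391.
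9. Chen, W.-K. On the Almeida–Thouless transition line in the SK model with centered Gaussian external field. arXiv:2103.04802.
10. Chen, W.-K. Chaos in the mixed even-spin models. *Commun. Math. Phys.* **2014**, *328*, 867–901.
11. Guionnet, A.; Ko, J.; Krzakala, F.; Zdeborová, L. Estimating rank-one matrices with mismatched prior and noise: Universality and large deviations. arXiv:2306.09283.
12. Chen, H.-B.; Issa, V. Parisi formula and large deviations for mean-field spin glasses with Mattis interactions. arXiv:2603.12033.
13. Barbier, J.; Ko, J.; Rahman, A.A. A multiscale cavity method for sublinear-rank symmetric matrix factorization. arXiv:2403.07189.
14. Camilli, F.; Contucci, P.; Mingione, E. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618.
15. Ali, A.; Boursier, J.; Chen, H.-B.; Ho, F.-H.; Issa, V.; Mourrat, J.-C. Free energy of the Hopfield model. arXiv:2611.03306.
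16. Amit, D.J.; Gutfreund, H.; Sompolinsky, H. Spin-glass models of neural networks. *Phys. Rev. A* **1985**, *32*, 1007–1018.
17. Bovier, A.; van Enter, A.C.D.; Niederhauser, B. Stochastic symmetry-breaking in a Gaussian Hopfield model. *J. Stat. Phys.* **1999**, *95*, 181–213.
18. Chen, W.-K.; Dey, P.; Panchenko, D. Fluctuations of the free energy in the mixed $p$-spin models with external field. *Probab. Theory Relat. Fields* **2017**, *168*, 41–53.
19. Guerra, F.; Toninelli, F.L. The thermodynamic limit in mean field spin glass models. *Commun. Math. Phys.* **2002**, *230*, 71–79.
20. Chen, W.-K.; Sen, A. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Commun. Math. Phys.* **2017**, *350*, 129–173.
21. Jagannath, A.; Tobasco, I. Low temperature asymptotics of spherical mean field spin glasses. *Commun. Math. Phys.* **2017**, *352*, 979–1017.
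22. Auffinger, A.; Chen, W.-K. Parisi formula for the ground state energy in the mixed $p$-spin model. *Ann. Probab.* **2017**, *45*, 4617–4631.
23. Chatterjee, S. A generalization of the Lindeberg principle. *Ann. Probab.* **2006**, *34*, 2061–2076.
24. Nourdin, I.; Peccati, G.; Viens, F.G. Comparison inequalities on Wiener space. *Stoch. Process. Appl.* **2014**, *124*, 1566–1581.
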